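# Non-Expansive Two-Time-Scale Stochastic Approximation: A Fixed-Anchor Two-Thirds Barrier and the Exact Gain from Bias Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkar and Aggarwal proposed three Tikhonov-regularized methods for two-time-scale stochastic approximation with a contractive fast map and a non-expansive reduced slow map. Their mean-square residual guarantees after $T$ samples have exponents $1/4$, $1/3$ and $1/2$. The last two use a preconditioner that cancels the first-order effect of the fast error. We prove that, under optimal tuning, the worst-case last-iterate exponents of these methods are exactly $1/3$, $4/9$ and $2/3$.

The exponent $2/3$ is a barrier for the fixed-anchor update. No deterministic schedule of stepsizes, regularization weights and batch sizes passes it, even when the fast equilibrium is known.

We also determine what the preconditioner contributes. If the fast equilibrium may lie on the boundary of the projection set, it raises the exact single-loop exponent from $4/9$ to $2/3$. If the equilibrium stays in the interior and the noise is bounded, it changes no exponent: the uncorrected single loop attains $T^{-2/3+o(1)}$ without any derivative oracle.

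## 1 Introduction

Anchored two-time-scale stochastic approximation (TTSA) runs the pair of updates

$$
\begin{aligned}
X_{k+1}&=\Pi_{\mathcal X}\big[X_k+\alpha(\mathsf F(X_k,Y_k)-X_k)\big],\\
Y_{k+1}&=\Pi_{\mathcal Y}\big[Y_k+\beta(\widehat H_k-Y_k+\lambda(u-Y_k))\big].
\end{aligned}\tag{1}
$$

It has access to unbiased observations $\mathsf F,\mathsf G$ of maps $f,g$. The map $f(\cdot,y)$ is a contraction with fixed point $x^*(y)$, and the goal is a fixed point of the non-expansive map $h(y)=g(x^*(y),y)$. Accuracy is measured by the residual

$$p(y)=h(y)-y.$$

The simplest estimate of $h(Y_k)$ is $\widehat H_k=\mathsf G(X_k,Y_k)$. The fast error $X_k-x^*(Y_k)$ leaks into it at first order.

Sarkar and Aggarwal [1] cancel this leakage by adding a preconditioned fast residual $P(\mathsf F-X_k)$ to the estimate. They obtain exponent $1/4$ for an uncorrected nested method, $1/3$ for its corrected version, and $1/2$ for a single-loop method that learns $P$. All three guarantees come from the estimate

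$$
\mathbb E|p(Y_N)|^2\lesssim \lambda^2+e^{-cN\beta\lambda}+\frac{\beta}{\lambda}+\frac{\epsilon_H^2}{\lambda^2},\tag{2}
$$

where $\epsilon_H$ bounds the bias of $\widehat H_k$. The lower bounds in [1] concern unregularized iterations. They leave open how far the three exponents can be raised, and whether the correction helps the algorithms or only their analysis. This paper answers both questions.

The last two terms in (2) measure the distance to the regularized solution. We show that the squared residual is smaller by a factor $\lambda$, up to logarithms:

$$
\mathbb E|p(Y_N)|^2\lesssim \lambda^2+e^{-cN\beta\lambda}+\Big(\beta+\frac{\epsilon_H^2}{\lambda}\Big)\log^2N.\tag{3}
$$

Ignoring logarithms, residual $\delta$ is therefore reached with

$$
\lambda\asymp\delta,\qquad N\beta\gtrsim\delta^{-1},\qquad \beta\lesssim\delta^2,\qquad \epsilon_H\lesssim\delta^{3/2}.\tag{4}
$$

The last two requirements are forced by a rotation through an angle of order $\sqrt\delta$. Its orbit accumulates perturbations for a time $1/\delta$, and it must end within distance $O(\sqrt\delta)$ of the center.

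The uncorrected single loop has one more requirement. Unless $\beta/\alpha\lesssim\sqrt\delta$, the lag of the fast iterate can sustain a rotation forever. If the leakage acts as a bias of order $\sqrt\alpha$, this leads to exponent $4/9$.

When the fast projection is inactive, however, the correction term is a multiple of the increment $X_{k+1}-X_k$, up to martingale noise. It nearly telescopes, so omitting it leaves only the lag and a bias of order $\alpha$. The conditions $\alpha\lesssim\delta^{3/2}$ and $\beta/\alpha\lesssim\delta^{1/2}$ then permit $\beta\asymp\delta^2$, which is the largest value that (4) allows.

**Contributions.** We prove that the optimally tuned worst-case mean-square residual is $T^{-r+o(1)}$, with $r$ given below. The three models are defined in Section 3.

| Method | Uncorrected; Lipschitz or smooth model | Corrected; smooth or interior model | Uncorrected; interior model |
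|---|---|---|---|
| Nested | **1/3** (1/4 in [1]) | **4/9** (1/3 in [1]) | **4/9** |
| Single-loop | **4/9** | **2/3** (1/2 in [1]) | **2/3** |
| Nested with slow batches | **1/2** | **2/3** | **2/3** |

*Table 1. Exact exponents. Every entry has matching upper and lower bounds.*

1. **A fixed-anchor barrier.** No schedule for the slow update in (1) improves on $T^{-2/3}$, whatever preconditioner is used (Section 4).
2. **Exact exponents for the three methods of [1].** We construct hard instances with linear or quadratic maps, and match them by improved upper bounds under the hypotheses of [1] (Sections 5–7).
3. **A dichotomy for bias correction.** In the smooth model the correction strictly improves every row. In the interior model it improves none. In particular, the best rate of [1] is surpassed there with no preconditioner and no derivative samples (Section 7).

## 2 Related work and positioning

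**Non-expansive TTSA.** Chandak [2] proved the rate $T^{-1/4+o(1)}$ for the unanchored recursion. The closest work is [1], from which we take the algorithms, the cancellation inequality (5), and the use of planar rotations. There the rotation tests the deterministic transient. Here it amplifies noise and bias.

**Last iterates of stochastic Krasnoselskii–Mann (KM) iterations.** Cortild, Cartis and Peypouquet [3] and Tamizholi, Chandak and Singh [4] compare the noisy iteration with a noiseless one restarted from an earlier iterate. The latter obtain $O(N^{-1/2}\log^2N)$ without an anchor, by an argument related to the suffix technique of Shamir and Zhang [5]. Our proof of (3) adapts this comparison to anchoring, bias, projection and telescoping perturbations.

**Anchoring and acceleration.** For single-level problems, Shehu [6] gives an $O(\delta^{-4})$ sample bound for anchoring with a single-point oracle. Cai et al. [7] obtain $O(\delta^{-3})$ using variance reduction. Our results show that $\widetilde\Theta(\delta^{-3})$ is the exact cost of the plain fixed-anchor update. Recursive anchoring, inertia and dual anchoring reach $\widetilde O(\delta^{-2})$ in single-level problems [8, 9, 10]. Our lower bounds concern the methods of [1] and are not information-theoretic.

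**Decoupling in contractive TTSA.** When both time scales are contractive, linear leakage is known to averageage out [11]. The same holds under enough smoothness, whereas a nonsmooth coupling converts fast noise into slow bias [12, 13]. Lamouri, Baudry and Gast [14] give examples of persistent lag, including a planar oscillation. Our instances use these mechanisms. The telescoping argument is a form of the classical Poisson-equation correction [15]. The additional difficulty here is that the contraction gap $\lambda$ vanishes with the horizon.

**Summary of positioning.** The new results are the matching bounds in Table 1 and the identification of the fast projection as the reason that bias correction helps in the smooth model with bounded noise.

## 3 Setting and assumptions

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|Z\|_s=(\mathbb E|Z|^s)^{1/s}$. We identify $\mathbb R^2$ with $\mathbb C$, and put $\hat z=z/|z|$ and $\hat0=1$. In an oracle, $\pm$ denotes a fresh fair sign.

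### 3.1 Mean fields and oracles

**Assumption 3.1 (Lipschitz model).** The sets $\mathcal X,\mathcal Y$ are compact and convex, and $u\in\mathcal Y$. Each $f(\cdot,y)$ is a $\mu$-contraction with fixed point $x^*(y)\in\mathcal X$. The map $x^*$ is Lipschitz, $g$ is uniformly Lipschitz in $x\in\mathcal X$, and $h$ is a non-expansive self-map of $\mathcal Y$. Every call to $\mathsf F$ or $\mathsf G$ is conditionally unbiased, and its error has a uniformly bounded conditional fourth moment.

**Assumption 3.2 (Smooth model).** Assumption 3.1 holds. The derivatives $\nabla_xf,\nabla_xg$ are bounded and uniformly Lipschitz in $x\in\mathcal X$, and $\|\nabla_xf\|_{\rm op}\le\mu$. With

$$A(y)=I-\nabla_xf(x^*(y),y),\qquad P_*(y)=\nabla_xg(x^*(y),y)A(y)^{-1},$$

the map $P_*$ is Lipschitz and takes values in a compact convex set $\mathcal P$. There are conditionally unbiased oracles $\mathsf A,\mathsf C$ for $I-\nabla_xf$ and $\nabla_xg$, with bounded conditional fourth moments.

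**Assumption 3.3 (Interior model).** Assumption 3.2 holds, and the errors of $\mathsf F,\mathsf G$ are almost surely bounded. For some $r_0>0$, the set $\mathcal Y$ contains a ball of radius $r_0$, and $\mathcal X$ contains the ball of radius $r_0$ around every $x^*(y)$.

In the smooth model, Taylor's formula gives [1, Proposition 5.1]

$$
|g(x,y)+P_*(y)(f(x,y)-x)-h(y)|\le C|x-x^*(y)|^2.\tag{5}
$$

An instance includes its anchor and initial points. Fix $M\ge10$. Let $\mathcal L\supset\mathcal S\supset\mathcal S^\circ$ be the instances of the three models in which the dimensions, diameters, Lipschitz constants, norm and moment bounds, $(1-\mu)^{-1}$ and $1/r_0$ are all at most $M$.

### 3.2 Algorithms

Every method uses the slow update in (1), with one of the oracles

$$
\widehat H_k=\mathsf G(X,Y_k)\quad\text{(uncorrected)},\qquad
\widehat H_k=\mathsf G(X,Y_k)+P(\mathsf F(X,Y_k)-X)\quad\text{(corrected)}.
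$$

The **nested** method takes $P=P_*(Y_k)$, at no cost, and $X=X_{k,n}$. Here $n\ge1$, $X_{k,0}=X_0$ and

$$
X_{k,t+1}=\Pi_{\mathcal X}\big[X_{k,t}+\eta_t(\mathsf F(X_{k,t},Y_k)-X_{k,t})\big],\qquad \eta_t=\frac{\bar\eta}{t+t_0},
$$

with fixed $t_0\ge\bar\eta>M$. Its **batched** variant averages $B$ copies of $\widehat H_k$ at the same query. The method of [1] has $B=1$.

The **single-loop** method takes $X=X_k$ from (1). Its corrected version takes $P=P_k$, where

$$P_{k+1}=\Pi_{\mathcal P}\big[P_k+\gamma(\mathsf C(X_k,Y_k)-P_k\mathsf A(X_k,Y_k))\big].$$

A *tuning* specifies $N,n,B$, stepsizes $\alpha,\beta,\gamma\in(0,1]$, and $\lambda\ge0$ with $\beta(1+\lambda)\le1$. For a method and a class $\mathcal C$, define

$$
\mathcal R_T=\inf_{\text{tunings using at most }T\text{ samples}}\ \sup_{\mathcal C}\ \mathbb E|p(Y_N)|^2 .
$$

A *schedule* lets $\beta_k,\lambda_k,n_k,B_k$ vary deterministically with $k$, subject to the same constraints. Constants $c,C>0$ may depend on $M,\bar\eta,t_0$.

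**Remark 3.1 (Scope of the models).** The hypotheses of [1, Theorem 8.1] imply Assumption 3.2. Our nested upper bounds use neither the derivative oracles nor Lipschitz continuity of $x^*$ or $P_*$, and they allow any adapted inner starting points. They therefore hold under the hypotheses of [1, Theorems 7.2 and 7.3].

All our hard instances satisfy every assumption of [1], with exact derivative oracles. As in [1, Theorem 4.1], they may depend on the horizon and the tuning. Some use a noise law that depends on the query, which those assumptions allow.

## 4 A fixed-anchor two-thirds barrier

Call an instance *decoupled* if $\mathcal X=[-1,1]$, $\mathsf F\equiv0$, $X_0=0$, $\mathcal Y$ is the unit disk, and $\mathsf G(x,y)=h(y)\pm\sigma$ with $h$ linear and $0\le\sigma\le1$. Such instances lie in $\mathcal S^\circ$. Their fast iterate is always exact, and every correction term vanishes.

A schedule that is accurate on these instances must end with a long run of small, weakly regularized steps.

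**Proposition 4.1 (The terminal window).** There is an absolute $\delta_0>0$ with the following property. Suppose that $0<\delta\le\delta_0$ and that a schedule achieves $\mathbb E|p(Y_N)|^2\le\delta^2$ on all decoupled instances. Then some interval $I=\{\ell,\dots,N-1\}$ satisfies

$$
\frac1{800\delta}\le\sum_{k\in I}\beta_k\le\frac1{400\delta},\qquad
\sum_{k\in I}\beta_k\lambda_k\le\frac19,\qquad
\sum_{k\in I}\frac{\beta_k^2}{B_k}\le200\delta.\tag{6}
$$

**Theorem 4.1 (Fixed-anchor barrier).** For every schedule with $\sum_{k<N}B_k\le T$, some decoupled instance has

$$\mathbb E|p(Y_N)|^2\ge cT^{-2/3}.$$

Appendix A proves both statements. They cover stochastic Halpern iteration, which is the case $\beta_k(1+\lambda_k)=1$.

## 5 Lower bounds from fast-manifold leakage

### 5.1 Nested methods

After $n$ inner steps the fast error has size $n^{-1/2}$. A projection can convert it into a bias of the same order, and curvature can convert it into a bias of order $n^{-1}$. We point this bias outward along a rotating orbit.

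**Theorem 5.1 (Nested lower bounds).** Consider any schedule with $\sum_{k<N}n_k\le T$.

1. For the uncorrected oracle, the supremum of $\mathbb E|p(Y_N)|^2$ over instances in $\mathcal S$ with linear $f,g$ is at least $cT^{-1/2}$. If all $B_k=1$, it is at least $cT^{-1/3}$.
2. For either oracle with all $B_k=1$, the supremum over $\mathcal S^\circ$ is at least $cT^{-4/9}$.

### 5.2 The uncorrected single loop

Two further instances constrain the single loop. In the first, lag sustains a rotation unless $\beta\lesssim\alpha\sqrt\delta$. In the second, projected fast noise drives the slow variable at resonance unless $\alpha\lesssim\delta^3$.

**Theorem 5.2 (Uncorrected single-loop lower bound).** For every tuning of the uncorrected single loop, the supremum of $\mathbb E|p(Y_N)|^2$ over instances in $\mathcal S$ with linear $f,g$ is at least $cN^{-4/9}$.

Appendix B contains the constructions for both theorems.

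## 6 Matching total-sample guarantees

### 6.1 A sharper outer estimate

Write

$$q(y)=p(y)+\lambda(u-y),\qquad Sy=y+\beta q(y).$$

We analyze recursions of the form

$$
Y_{k+1}=\Pi_{\mathcal Y}\big[SY_k+\beta(b_k+\xi_{k+1})+\omega_k-\omega_{k+1}\big],\tag{7}
$$

where $Y_k,b_k,\omega_k$ are $\mathcal F_k$-measurable and $\mathbb E[\xi_{k+1}\mid\mathcal F_k]=0$. The telescoping term is needed only for the uncorrected single loop in the interior model.

**Theorem 6.1 (Last-iterate Tikhonov-KM bound).** Let $0<\beta\le1/8$, $0<\lambda\le1$ and $N\ge2$. Suppose that (7) holds for $0\le k<N$, with $\|b_k\|_2\le\epsilon_H$ and $\|\xi_{k+1}\|_2\le\sigma$, and that $|\omega_k|\le w$ for $k\le N$. If $w>0$, suppose also that $\mathcal Y$ contains a ball of radius $r_0\ge\max\{w,1/M\}$. Put

$$
Q=\max_{k\le N}\|q(Y_k)\|_2,\qquad
\Delta=\sigma\sqrt\beta+w+\frac{\epsilon_H+wQ}{\sqrt\lambda}.
$$

Then

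$$\|q(Y_N)\|_2\le C\big(e^{-N\beta\lambda/16}+\Delta\log N\big).$$

The proof is in Appendix C. Since $|p|\le|q|+\lambda\operatorname{diam}\mathcal Y$, the case $w=0$ gives (3).

### 6.2 Nested methods

Let $\mathcal F_k$ contain the history *before* the $k$th inner loop. Set

$$b_k=\mathbb E[\widehat H_k\mid\mathcal F_k]-h(Y_k),\qquad \xi_{k+1}=\widehat H_k-h(Y_k)-b_k.$$

In [1] the conditioning is done after the inner loop, so its centered fluctuations are counted as bias.

Let $\nu=1/2$ for the uncorrected oracle on $\mathcal L$. Let $\nu=1$ for the corrected oracle on $\mathcal S$ and for the uncorrected oracle on $\mathcal S^\circ$.

**Proposition 6.1 (Nested bias and variance).** In each of these three cases,

$$\|b_k\|_2\le Cn^{-\nu},\qquad \|\xi_{k+1}\|_2\le C(B^{-1/2}+n^{-1/2}).$$

**Theorem 6.2 (Nested upper bounds).** For each exponent $r$ in the first or third row of Table 1, the corresponding method satisfies $\mathcal R_T\le CT^{-r}\log^3T$ for large $T$.

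Both statements are proved in Appendix D. With slow batches, the exponent $1/2$ of [1] is thus already available in the Lipschitz model.

## 7 The two-thirds exponent in a single loop, with or without a preconditioner

Theorem 6.1 and the tracking estimates of [1] do not together give exponent $2/3$. Those estimates bound the lag by $\beta/\alpha$, as if the slow variable moved at unit speed. Its drift actually has size $|q(Y_k)|$. A residual bound therefore improves the tracking bound, which in turn improves the residual bound.

**Theorem 7.1 (Single-loop upper bounds).** Let $(\nu,r)=(1/2,4/9)$ for the uncorrected method on $\mathcal L$. Let $(\nu,r)=(1,2/3)$ for the corrected method on $\mathcal S$ and for the uncorrected method on $\mathcal S^\circ$. Fix $0<\varepsilon\le1/20$ and choose

$$
\lambda=N^{-r/2+\varepsilon},\qquad \alpha=\gamma=\lambda^{3/(2\nu)},\qquad \beta=N^{-\varepsilon}\alpha\sqrt\lambda.\tag{8}
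$$

In each case, uniformly over the class and for large $N$,

$$\mathbb E|p(Y_N)|^2\le C_\varepsilon N^{-r+3\varepsilon}.$$

Appendix E gives the proof and the tracking lemmas behind it.

**Corollary 7.1 (Exact exponents).** Every entry $r$ of Table 1 satisfies

$$cT^{-r}\le\mathcal R_T\le T^{-r+o(1)}.$$

*Proof.* Theorem 4.1 gives the lower bounds with $r=2/3$, and Theorems 5.1 and 5.2 give the others. Theorems 6.2 and 7.1 give the upper bounds, since a single loop has $T\asymp N$. Where a column names two classes, the lower bound was proved on the smaller and the upper bound on the larger. ∎

## 8 Conclusion

The three guarantees of [1] can be raised to exponents $1/3$, $4/9$ and $2/3$, and no further by tuning. Bias correction gives a real gain when the fast equilibrium can touch the projection boundary. In the interior model, the uncorrected methods have the same exponents as the corrected ones.

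All our lower bounds except Theorem 5.2 hold for arbitrary deterministic schedules. That theorem is proved for constant parameters, the form in which [1] states its single-loop algorithm. We have not determined whether the exponents below $2/3$ change when the noise law is required to be independent of the query.

## Appendix A. Proofs of Proposition 4.1 and Theorem 4.1

A sum $\Sigma$ of fixed vectors with independent fair signs satisfies $\mathbb E|\Sigma|^4\le3(\mathbb E|\Sigma|^2)^2$. The Paley–Zygmund inequality therefore gives

$$\mathbb P\big(|\Sigma|^2\ge\tfrac12\mathbb E|\Sigma|^2\big)\ge\tfrac1{12}.\tag{9}$$

*Proof of Proposition 4.1.*

**Locating the window.** Take $h(y)=(1-20\delta)y$, $\sigma=0$ and $u=Y_0=1$. Then $Y_k\in[0,1]$, and the assumed accuracy gives $Y_N\le1/20$. Also

$$1-Y_{k+1}\le(1-\beta_k\lambda_k)(1-Y_k)+20\delta\beta_k.$$

For every $\ell$ it follows that

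$$
\frac{19}{20}\le(1-Y_\ell)\prod_{k=\ell}^{N-1}(1-\beta_k\lambda_k)+20\delta\sum_{k=\ell}^{N-1}\beta_k.\tag{10}
$$

The case $\ell=0$ shows that $\sum_{k<N}\beta_k\ge1/(800\delta)$. Choose the largest $\ell$ with $\sum_{k\ge\ell}\beta_k\ge1/(800\delta)$. Since $\beta_\ell\le1$, the first part of (6) holds for small $\delta$. By (10), $\prod_I(1-\beta_k\lambda_k)\ge9/10$. Hence $\sum_I\beta_k\lambda_k\le\log(10/9)\le1/9$.

**The test rotation.** Now take

$$
u=0,\qquad h(y)=e^{i\theta}y,\qquad \cos\theta=1-\delta,\qquad m_k=1+\beta_k(e^{i\theta}-1-\lambda_k).\tag{11}
$$

The noiseless update multiplies by $m_k$. We have $|m_k|\le1$, $\operatorname{Re}m_k\ge0$ and

$$
\prod_{k\in I}\operatorname{Re}m_k\ge1-\sum_{k\in I}\beta_k(\delta+\lambda_k)\ge\frac12.\tag{12}
$$

Since $|p(y)|^2=2\delta|y|^2$, accuracy $\delta^2$ on any instance with this reduced map means

$$\mathbb E|Y_N|^2\le\delta/2.\tag{13}$$

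**Bounding the variance.** Suppose $V=\sum_I\beta_k^2/B_k>200\delta$, and choose $\sigma<1$ with $\sigma^2V=200\delta$. Put $\Phi_k=\prod_{j=\ell}^{k-1}m_j$, so that $1/2\le|\Phi_k|\le1$. Non-expansiveness of the projection gives $\mathbb E|Y_N-\Phi_NY_\ell|^2\le200\delta$. With (13), this yields $\mathbb E|Y_\ell|^2\le C\delta$.

Let $\xi_{j+1}$ be the batch-averaged noise. Without projection, the recursion started from $Y_\ell$ equals $\Phi_k(Y_\ell+\Sigma_k)$, where

$$
\Sigma_k=\sum_{j=\ell}^{k-1}\frac{\beta_j\xi_{j+1}}{\Phi_{j+1}},\qquad 200\delta\le\mathbb E|\Sigma_N|^2\le800\delta.
$$

By Doob's inequality, $\max_k|Y_\ell+\Sigma_k|\le1$ outside an event of probability $C\delta$. In that case no projection occurs in the window.

The sum $\Sigma_N$ is symmetric and independent of $Y_\ell$, and $\max\{|y+\Sigma_N|,|y-\Sigma_N|\}\ge|\Sigma_N|$. Thus (9) gives $|Y_\ell+\Sigma_N|^2\ge100\delta$ with probability at least $1/24$. Therefore

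$$\mathbb E|Y_N|^2\ge25\delta\,(1/24-C\delta),$$

which contradicts (13) for small $\delta$. ∎

*Proof of Theorem 4.1.* If the worst-case error is at most $\delta^2\le\delta_0^2$, then (6) and Cauchy–Schwarz give

$$
T\ge\sum_IB_k\ge\frac{(\sum_I\beta_k)^2}{\sum_I\beta_k^2/B_k}\ge c\delta^{-3}.
$$

This is impossible when $\delta$ is a sufficiently small multiple of $T^{-1/3}$. ∎

## Appendix B. Proofs of Theorems 5.1 and 5.2

In both proofs we assume that the stated supremum is at most $\delta^2$, with $\delta$ small, and bound the number of samples from below. Each supremum includes the decoupled instances, so (6) and (12) hold. Every instance below has $\mathcal Y$ equal to the unit disk, an exact oracle $\mathsf G=g$, and the anchor and reduced map (11). It must therefore satisfy (13).

Define the truncated cone

$$\mathcal K=\{(z,\tau)\in\mathbb C\times\mathbb R:\ |z|\le\tau\le1\}.$$

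*Proof of Theorem 5.1.* Let $\chi_0=0$ and $\chi_{t+1}=(1-\eta_t)\chi_t\pm\eta_t$. Then $|\chi_t|\le1$. The variable $\chi_n$ is a sum of $n$ signs with nonnegative weights, whose total is

$$1-\prod_{t<n}(1-\eta_t)\ge\bar\eta/t_0.$$

Hence $\mathbb E\chi_n^2\ge c/n$. By (9) and symmetry,

$$\mathbb P(\chi_n\ge cn^{-1/2})\ge1/24.\tag{14}$$

**Instance for part 1.** Take

$$
\mathcal X=\mathcal K,\qquad X_0=0,\qquad f\equiv0,\qquad \mathsf F=\pm(\hat y,1),\qquad g((z,\tau),y)=e^{i\theta}y+z.
$$

The vector $(\hat y,1)$ has nonnegative inner product with every point of $\mathcal K$, so its negative multiples project to $0$. Consequently $X_{k,t}=\chi_t^+(\hat Y_k,1)$, where

$$\chi_0^+=0,\qquad \chi_{t+1}^+=\max\{0,(1-\eta_t)\chi_t^+\pm\eta_t\}.$$

With the same signs, $\chi_t^+\ge\chi_t$ by induction. Put $\pi_k=\chi_{n_k}^+$ and $\nu=1/2$.

**Instance for part 2.** Let $\mathcal X$ be the unit disk, fix a branch of the square root, and take

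$$
X_0=0,\qquad f\equiv0,\qquad \mathsf F=\pm\sqrt{\hat y},\qquad g(x,y)=e^{i\theta}y+x^2.
$$

This instance belongs to $\mathcal S^\circ$. It has $P_*\equiv0$, so the two slow oracles coincide. Moreover $X_{k,t}=\chi_t\sqrt{\hat Y_k}$. Put $\pi_k=\chi_{n_k}^2$ and $\nu=1$.

**Accumulating the bias.** In both instances,

$$\widehat H_k=e^{i\theta}Y_k+\pi_k\hat Y_k,\qquad \pi_k\ge0.$$

Thus $|Y_{k+1}|\ge\min\{1,(\operatorname{Re}m_k)|Y_k|+\beta_k\pi_k\}$. Induction over $I$ and (12) give

$$|Y_N|\ge\frac12\min\Big\{1,\sum_I\beta_k\pi_k\Big\}.$$

By (14), $\pi_k\ge cn_k^{-\nu}\mathbf 1_{E_k}$ for events $E_k$ of probability at least $1/24$. Since $\min\{1,ta\}\ge t\min\{1,a\}$ for $t\in[0,1]$, we obtain

$$\mathbb E|Y_N|\ge\frac1{48}\min\Big\{1,\ c\sum_I\beta_kn_k^{-\nu}\Big\}.$$

Comparison with (13) yields $\sum_I\beta_kn_k^{-\nu}\le C\sqrt\delta$.

**Counting samples.** Let $n_*=c_1\delta^{-3/(2\nu)}$ and $J=\{k\in I:n_k\ge n_*\}$. For a sufficiently small constant $c_1$,

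$$\sum_{I\setminus J}\beta_k\le Cn_*^\nu\sqrt\delta\le\frac1{1600\delta}.$$

Hence $\sum_J\beta_k\ge1/(1600\delta)$, and so $|J|\ge c/\delta$. If all $B_k=1$, Cauchy–Schwarz and (6) improve this to $|J|\ge c\delta^{-3}$.

Finally, $T\ge|J|n_*$. For part 1 this gives $T\ge c\delta^{-4}$ in general and $T\ge c\delta^{-6}$ without batches. For part 2 it gives $T\ge c\delta^{-9/2}$. These are the three claimed bounds. ∎

*Proof of Theorem 5.2.* With constant parameters, (6) gives

$$N\beta\ge\frac1{800\delta},\qquad \lambda\le100\delta,\qquad \beta\le C\delta^2.\tag{15}$$

Let $m$ be the multiplier in (11), and put $\zeta=m/|m|$. We have

$$\operatorname{Re}m=1-\beta(\delta+\lambda),\qquad |m|^2=(1-\beta\lambda)^2-2\beta(1-\beta-\beta\lambda)\delta.$$

For small $\delta$, it follows that

$$
\frac{\beta\delta}2\le|\zeta-m|=1-|m|\le101\beta\delta,\qquad |1-m|\asymp|1-\zeta|\asymp\beta\sqrt\delta.\tag{16}
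$$

**Lag.** Let $\mathcal X$ be the disk of radius $2$. Take the noiseless instance

$$
f(x,y)=y,\qquad g(x,y)=e^{i\theta}y+L(x-y),
$$

where

$$
\chi=\frac{\alpha}{\zeta-1+\alpha},\qquad L=\frac{\zeta-m}{\beta(\chi-1)}.
$$

Here $|\chi|\le1$. Substitution shows that $(X_k,Y_k)=(\chi\zeta^k,\zeta^k)$ solves (1), and this orbit violates (13). If $|L|\le1$, the instance would belong to $\mathcal S$. Therefore, by (16),

$$
1<|L|\le101\delta\,\frac{|1-\zeta|+\alpha}{|1-\zeta|}\le C\delta+C\sqrt\delta\,\frac\alpha\beta .
$$

We conclude that

$$\beta\le C\alpha\sqrt\delta,\qquad\text{and hence}\qquad|1-\zeta|\le\alpha.\tag{17}$$

**Resonance.** Put $a=202\delta^{3/2}$ and suppose that $\alpha\ge48a^2$. Take

$$
\mathcal X=\mathcal K\times\mathcal K,\qquad x=(z_1,\tau_1,z_2,\tau_2),\qquad f\equiv0,\qquad g(x,y)=e^{i\theta}y+\tau_1+i\tau_2.
$$

Let $\mathcal O$ consist of the points with $|z_j|=\tau_j$ and

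$$\tau_1+i\tau_2=a(2+2i+\phi)\quad\text{for some }|\phi|=1.$$

At such a point, define $\tau_1^++i\tau_2^+=a(2+2i+\zeta\phi)$. Then $\tau_j,\tau_j^+\in[a,3a]$, and $|\tau_j^+-\tau_j|\le a\alpha$ by (17). Thus $0\le\tau_j^+-(1-\alpha)\tau_j\le4a\alpha$, and

$$
\sigma_j=\frac2\alpha\sqrt{\tau_j^+\big(\tau_j^+-(1-\alpha)\tau_j\big)}\in[0,1].
$$

Set $\mathsf F=\pm(i\sigma_1\hat z_1,0,i\sigma_2\hat z_2,0)$ on $\mathcal O$, and $\mathsf F=0$ elsewhere. This oracle is bounded and unbiased.

The noise is perpendicular to $z_j$. Before projection, one fast step from $\mathcal O$ therefore gives

$$
\tau_j'=(1-\alpha)\tau_j,\qquad |z_j'|=\sqrt{(\tau_j')^2+\alpha^2\sigma_j^2}=2\tau_j^+-\tau_j'\ge\tau_j'.
$$

Its projection onto $\mathcal K$ is

$$\tfrac12(|z_j'|+\tau_j')\,(\widehat{z_j'},1)=\tau_j^+\,(\widehat{z_j'},1).$$

Whatever the sign of the noise, the iterate stays in $\mathcal O$ and $\phi$ is multiplied by $\zeta$.

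Start in $\mathcal O$ with $\phi=1$. Before projection, the slow recursion reads $Y_{k+1}=mY_k+\beta a(2+2i+\zeta^k)$. It has the solution

$$Y_k=\frac{\beta a(2+2i)}{1-m}+\frac{\beta a}{\zeta-m}\,\zeta^k,$$

and we choose $Y_0$ accordingly. By (16), the first term is $O(\delta)$ and the second has modulus between $2\sqrt\delta$ and $404\sqrt\delta$. For small $\delta$ the slow projection is inactive and $|Y_N|\ge\sqrt\delta$. This contradicts (13).

Hence $\alpha\le C\delta^3$. By (17), $\beta\le C\delta^{7/2}$, and (15) gives $N\ge c\delta^{-9/2}$. ∎

## Appendix C. Proof of Theorem 6.1

*Proof.* Non-expansiveness of $h$ gives

$$2\langle p(y)-p(z),y-z\rangle\le-|p(y)-p(z)|^2.$$

Since $|q(y)-q(z)|^2\le2|p(y)-p(z)|^2+2\lambda^2|y-z|^2$ and $\lambda\le1$, it follows that

$$
2\langle q(y)-q(z),y-z\rangle\le-\tfrac12|q(y)-q(z)|^2-\lambda|y-z|^2.\tag{18}
$$

The first term on the right is the source of the gain over (2).

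The map $q$ is $3$-Lipschitz, and $S$ is a contraction of $\mathcal Y$ into itself. Let $y_\lambda$ be its fixed point. Comparing consecutive increments of $S$ gives $|q(Sz)|\le|q(z)|$. Since $q$ is bounded, we may assume $N\beta\lambda\ge1$.

**Comparison with a noiseless orbit.** Fix $\ell$. Let $Z_\ell$ be either $Y_\ell$ or $y_\lambda$, and put $Z_{k+1}=SZ_k$. In both cases $\|q(Z_k)\|_2\le Q$.

If $w>0$, let $y_c$ be the center of the given ball and set

$$W_k=\omega_k+\frac w{r_0}(Z_k-y_c).$$

Then $|W_k|\le Cw$ and

$$
Z_k-W_k=\Big(1-\frac w{r_0}\Big)Z_k+\frac w{r_0}\Big(y_c-\frac{r_0}w\omega_k\Big)\in\mathcal Y.\tag{19}
$$

If $w=0$, set $W_k=0$ and omit all terms containing $w$.

Write

$$d_k=Y_k-Z_k+W_k,\qquad D_k=q(Y_k)-q(Z_k),\qquad b_k'=b_k+\frac w{r_0}q(Z_k).$$

By (19) and non-expansiveness of the projection,

$$|d_{k+1}|\le|d_k+\beta D_k+\beta b_k'+\beta\xi_{k+1}|.$$

We use (18), the condition $\beta\le1/8$, and the inequalities

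$$|Y_k-Z_k|^2\ge\tfrac12|d_k|^2-|W_k|^2,\qquad 2\langle D_k,W_k\rangle\le\tfrac18|D_k|^2+8|W_k|^2.$$

Together they give

$$
|d_k+\beta D_k|^2\le\Big(1-\frac{\beta\lambda}2\Big)|d_k|^2-\frac\beta4|D_k|^2+9\beta|W_k|^2.
$$

Add $\beta b_k'$ using Young's inequality with parameter $\beta\lambda/4$, and then add the centered noise. This yields

$$
\mathbb E|d_{k+1}|^2\le\Big(1-\frac{\beta\lambda}4\Big)\mathbb E|d_k|^2-\frac\beta4\mathbb E|D_k|^2+C\beta\Delta^2.\tag{20}
$$

**One good index.** Take $\ell=0$ and $Z_k\equiv y_\lambda$, so that $D_k=q(Y_k)$. Iterating (20) gives

$$\mathbb E|d_{\lfloor N/2\rfloor}|^2\le C\big(e^{-N\beta\lambda/8}+\Delta^2/\lambda\big).$$

Sum (20) over $\lfloor N/2\rfloor\le k<N$ and use $1/(N\beta)\le\lambda$. Some deterministic index $\ell_0<N$ then satisfies

$$\|q(Y_{\ell_0})\|_2\le C\big(e^{-N\beta\lambda/16}+\Delta\big).$$

**Moving to the last index.** For any $\ell<N$, take $Z_\ell=Y_\ell$, so that $|d_\ell|\le Cw$. There are two cases.

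- If $\beta(N-\ell)\le1$, then (20) gives $\|d_N\|_2\le C\Delta$. Since $q$ is Lipschitz, $\|D_N\|_2\le C\Delta$. Set $\ell'=N$.
- Otherwise $N-\ell>8$, and summing (20) gives $\sum_{k=\ell}^{N-1}\mathbb E|D_k|^2\le C(N-\ell)\Delta^2$. Choose a deterministic $\ell'\in[(\ell+N)/2,N)$ with $\|D_{\ell'}\|_2\le C\Delta$.

In either case $|q(Z_{\ell'})|\le|q(Y_\ell)|$, so

$$\|q(Y_{\ell'})\|_2\le\|q(Y_\ell)\|_2+C\Delta.$$

Each round at least halves the distance to $N$. Starting from $\ell_0$, we reach $N$ in at most $1+\log_2N$ rounds. ∎

## Appendix D. Proofs of Proposition 6.1 and Theorem 6.2

We use a standard martingale inequality. If $s\ge2$, $a$ is $\mathcal F$-measurable and $\mathbb E[\xi\mid\mathcal F]=0$, then

$$\|a+\xi\|_s^2\le\|a\|_s^2+C_s\|\xi\|_s^2.\tag{21}$$

To verify it, expand $|a+\xi|^s$ to second order. The linear term has mean zero, so Hölder's inequality gives

$$\mathbb E|a+\xi|^s\le\|a\|_s^s+C_s'\big(\|a\|_s^{s-2}\|\xi\|_s^2+\|\xi\|_s^s\big).$$

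For large $C_s$, the right side is at most $(\|a\|_s^2+C_s\|\xi\|_s^2)^{s/2}$.

*Proof of Proposition 6.1.* Condition on $\mathcal F_k$ and write $y=Y_k$. Let $e_t=X_{k,t}-x^*(y)$, and let $e_t'$ be the same error before projection, so that $|e_t|\le|e_t'|$.

Since $1<(1-\mu)\bar\eta\le t_0$, induction shows that a nonnegative sequence with bounded initial value satisfies

$$
a_{t+1}\le(1-(1-\mu)\eta_t)a_t+\frac C{(t+t_0)^2}\ \text{ for all }t
\quad\Longrightarrow\quad a_t\le\frac{C'}{t+t_0}.\tag{22}
$$

Contractivity and (21) give

$$\|e_{t+1}'\|_4^2\le(1-(1-\mu)\eta_t)\|e_t\|_4^2+C\eta_t^2.$$

Hence both $\|e_t\|_4$ and $\|e_t'\|_4$ are $O((t+t_0)^{-1/2})$.

Given the inner loop, the mean of either oracle is within $C|e_n|$ of $h(y)$, and its variance is $O(1/B)$. This proves the bound on $\xi_{k+1}$ and the bias bound on $\mathcal L$. Inequality (5) proves the corrected bias bound.

For the uncorrected oracle on $\mathcal S^\circ$, the projection acts only when $|e_{t+1}'|>r_0$, and it moves the point by at most $|e_{t+1}'|$. Therefore

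$$\mathbb E|e_{t+1}-e_{t+1}'|\le r_0^{-3}\,\mathbb E|e_{t+1}'|^4\le C(t+t_0)^{-2}.$$

Taylor's formula gives

$$\mathbb Ee_{t+1}'=(I-\eta_tA(y))\,\mathbb Ee_t+O(\eta_t\mathbb E|e_t|^2).$$

Since $\|I-\eta_tA(y)\|_{\rm op}\le1-(1-\mu)\eta_t$, implication (22) applies to $a_t=|\mathbb Ee_t|$. Thus $|\mathbb Ee_n|\le C/n$, and

$$\mathbb Eg(X_{k,n},y)-h(y)=\nabla_xg(x^*(y),y)\,\mathbb Ee_n+O(\mathbb E|e_n|^2)=O(1/n).\qquad∎$$

*Proof of Theorem 6.2.* For small $\lambda$, take $N=\lceil16(\beta\lambda)^{-1}\log(1/\lambda)\rceil$ and choose the other parameters as follows.

- Without batches, take $\beta=\lambda^2$ and $n=\lceil\lambda^{-3/(2\nu)}\rceil$.
- With batches, take $\beta=1/8$ and $B=n=\lceil\lambda^{-\max\{2,\,3/(2\nu)\}}\rceil$.

By Proposition 6.1, Theorem 6.1 applies with $w=0$ and $\Delta\le C\lambda$. Hence

$$\mathbb E|p(Y_N)|^2\le C\lambda^2\log^2(1/\lambda).$$

The sample count is $O(\lambda^{-j}\log(1/\lambda))$. For $\nu=1/2$ and $\nu=1$ respectively, we have $j=6$ and $j=9/2$ without batches, and $j=4$ and $j=3$ with batches. In each case $r=2/j$. Taking $\lambda=C(\log T/T)^{1/j}$ proves the claim. ∎

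## Appendix E. Proof of Theorem 7.1 and auxiliary tracking lemmas

Put $\rho=\beta/\alpha=N^{-\varepsilon}\sqrt\lambda$ and $e_k=X_k-x^*(Y_k)$. The choices (8) give

$$\beta\le\lambda^2,\qquad N\alpha\ge N\beta\ge N\beta\lambda\ge N^{2\varepsilon},\qquad \sqrt\lambda\le N^{-\varepsilon}.$$

For a random sequence $U_k$ and a deterministic $a=a(N)$, write $U\preceq_s a$ if, for every $\vartheta>0$ and all large $N$,

$$\max_{\vartheta N\le k\le N}\|U_k\|_s\le C_{\vartheta,s,\varepsilon}N^\vartheta a$$

uniformly over the class. The maximum runs over the indices at which $U_k$ is defined. This notation, modeled on stochastic domination in random matrix theory, absorbs logarithms and burn-in periods. Every iteration of such bounds below has a number of rounds independent of $N$.

**Lemma E.1 (Moment recursion).** Suppose that for $\ell\le k<\ell+n$,

$$|d_{k+1}|\le|a_k+\xi_{k+1}|,\qquad |a_k|\le(1-\kappa)|d_k|+c_k,$$

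where $a_k$ is $\mathcal F_k$-measurable, $\mathbb E[\xi_{k+1}\mid\mathcal F_k]=0$, $\|c_k\|_s\le\bar c$ and $\|\xi_{k+1}\|_s\le\bar\sigma$.

1. If $0<\kappa\le1$, then $\|d_{\ell+n}\|_s\le e^{-\kappa n/2}\|d_\ell\|_s+\bar c/\kappa+C_s\bar\sigma/\sqrt\kappa$.
2. If $\kappa=0$ and $d_\ell=0$, then $\|d_{\ell+n}\|_s\le n\bar c+C_s\bar\sigma\sqrt n$.

*Proof.* By (21),

$$\|d_{k+1}\|_s^2\le\big((1-\kappa)\|d_k\|_s+\bar c\big)^2+C_s\bar\sigma^2.$$

For part 1, convexity bounds the square by $(1-\kappa)\|d_k\|_s^2+\bar c^2/\kappa$, and we sum the geometric series. Part 2 follows by induction. ∎

**Lemma E.2 (Tracking in terms of the residual).** Let $s\in\{2,4\}$, or let $s\ge2$ be arbitrary in the interior model. If $q(Y)\preceq_sQ$, then

$$e\preceq_s\sqrt\alpha+\rho Q.$$

For the corrected method and $s=4$, the same bound holds for $P_k-P_*(Y_k)$.

*Proof.* Let $H=\lceil\alpha^{-1}\log^2N\rceil=o(N)$. Suppose $e\preceq_sD$, which is true for $D=1$, and put $G=\sqrt\alpha+\rho(Q+D)$. Fix $\ell\ge\vartheta N$ with $\ell+H\le N$.

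Either slow oracle has conditional bias at most $C|e_j|$ and noise bounded in $L^s$. Moreover,

$$|SY_j-Y_\ell|\le|Y_j-Y_\ell|+\beta|q(Y_\ell)|.$$

Lemma E.1(2), with $d_j=Y_j-Y_\ell$, gives

$$
\max_{\ell\le j\le\ell+H}\|Y_j-Y_\ell\|_s\le CN^\vartheta\beta H(Q+D)+C\beta\sqrt H\le CN^\vartheta G\log^2N.\tag{23}
$$

Next compare $X_j$ with the frozen target $x^*(Y_\ell)$. Contractivity and Lipschitz continuity of $x^*$ give

$$
|X_j+\alpha(f(X_j,Y_j)-X_j)-x^*(Y_\ell)|\le(1-(1-\mu)\alpha)|X_j-x^*(Y_\ell)|+C\alpha|Y_j-Y_\ell|.
$$

Apply Lemma E.1(1) for $H$ steps, with $\kappa=(1-\mu)\alpha$. The initial term is $O(e^{-c\log^2N})$, and the noise term is $O(\sqrt\alpha)$. By (23), we conclude that

$$e\preceq_s\sqrt\alpha+\rho Q+\rho D.$$

Since $\rho$ is a negative power of $N$, finitely many repetitions prove the first claim. In particular, (23) holds with $G=\sqrt\alpha+\rho Q$.

For the preconditioner, the conditional mean of $\mathsf C-P_j\mathsf A$ is

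$$(P_*(Y_j)-P_j)A(Y_j)+O(|e_j|).$$

With $d_j=P_j-P_*(Y_\ell)$, the mean of the next error before projection is therefore

$$d_j(I-\gamma A(Y_j))+O\big(\gamma(|e_j|+|Y_j-Y_\ell|)\big).$$

Here $\|I-\gamma A(Y_j)\|_{\rm op}\le1-(1-\mu)\gamma$, and the noise is $O(\gamma)$ in $L^4$. Since $\gamma=\alpha$, Lemma E.1(1) and (23) prove the second claim. ∎

**Lemma E.3 (Interior leakage telescopes).** For the uncorrected method on $\mathcal S^\circ$, the slow update can be written in the form (7) with $|\omega_k|\le\lambda$ and $\xi\preceq_21$. In this representation, $q(Y)\preceq_2Q$ implies

$$b\preceq_2\lambda^{3/2}+\rho Q.$$

*Proof.* Here $\alpha=\lambda^{3/2}$ and $\sqrt\beta\le\sqrt\alpha\le\rho$.

**A smoothed slow path.** The maps $x^*$ and $P_*$ are only Lipschitz, so we evaluate them along a path with predictable increments. Put

$$\bar Y_0=Y_0,\qquad \bar Y_{k+1}=(1-\beta)S\bar Y_k+\beta SY_k\in\mathcal Y,\qquad v_k=Y_k-\bar Y_k.$$

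Then

$$
SY_k-\bar Y_{k+1}=(1-\beta)(SY_k-S\bar Y_k),\qquad
|\bar Y_{k+1}-\bar Y_k|\le\beta\big(|q(Y_k)|+4|v_k|\big).\tag{24}
$$

Lemma E.2 with $Q=1$ gives $e\preceq_s\rho$ for every $s$. The first identity in (24), together with Lemma E.1(1) on $[\lfloor k/2\rfloor,k]$ with $\kappa=\beta$, then gives $v\preceq_s\rho$ for every $s$.

**The telescoping term.** Define

$$
\omega_k^0=\rho P_*(\bar Y_k)\big(X_k-x^*(\bar Y_k)\big),\qquad \omega_k=\omega_k^0\,\mathbf 1\{|\omega_k^0|\le\lambda\}.
$$

We have $\omega^0\preceq_s\rho^2=N^{-2\varepsilon}\lambda$ for every $s$. Let $E_k$ be the event that $\omega_k\ne\omega_k^0$, or $\omega_{k+1}\ne\omega_{k+1}^0$, or $|e_k|>r_0/2$. By Markov's inequality, $\mathbb P(E_k)$ is smaller than every power of $1/N$, uniformly for $\vartheta N\le k<N$.

Let $\xi^x_{k+1}$ and $\xi^y_{k+1}$ be the errors of $\mathsf F$ and $\mathsf G$. The fast increment is $O(\alpha)$, so for large $N$ its projection is inactive outside $E_k$. There,

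$$
\omega_{k+1}-\omega_k=\beta P_*(\bar Y_k)\big(f(X_k,Y_k)-X_k+\xi^x_{k+1}\big)+O\big(\rho|\bar Y_{k+1}-\bar Y_k|\big).
$$

Define

$$
R_{k+1}=g(X_k,Y_k)-h(Y_k)+\frac{\omega_{k+1}-\omega_k}\beta-P_*(\bar Y_k)\xi^x_{k+1}.
$$

We always have $|R_{k+1}|\le C/\beta$. Outside $E_k$, inequalities (5) and (24) give

$$
|R_{k+1}|\le C\big(|e_k|^2+|e_k||v_k|+\rho|q(Y_k)|+\rho|v_k|\big).\tag{25}
$$

The update now has the form (7), with

$$
b_k=\mathbb E[R_{k+1}\mid\mathcal F_k],\qquad
\xi_{k+1}=\xi^y_{k+1}+P_*(\bar Y_k)\xi^x_{k+1}+R_{k+1}-b_k,
$$

and $\xi\preceq_21$.

**The remaining bias.** Suppose $q(Y)\preceq_2Q$ and $v\preceq_2V$. Since $q$ is bounded, $q(Y)\preceq_4\sqrt Q$. Lemma E.2 thus gives $|e|^2\preceq_2\alpha+\rho^2Q$. Also, for each $\vartheta>0$, we have $|e_k|\le N^\vartheta\rho$ outside an event of superpolynomially small probability. Hence (25) yields

$$b\preceq_2\alpha+\rho Q+\rho V.\tag{26}$$

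To improve $V$, set

$$W_k=\omega_k+\frac\lambda{r_0}(\bar Y_k-y_c),\qquad d_k=v_k+W_k.$$

As in (19), $\bar Y_k-W_k\in\mathcal Y$. Therefore $|d_{k+1}|\le|a_k+\beta\xi_{k+1}|$, where

$$
a_k=(1-\beta)(SY_k-S\bar Y_k)+W_k+\frac\lambda{r_0}(\bar Y_{k+1}-\bar Y_k)+\beta b_k
$$

is $\mathcal F_k$-measurable. Comparing $SY_k$ with $S(\bar Y_k-W_k)$ shows that

$$|SY_k-S\bar Y_k+W_k|\le|d_k|+3\beta|W_k|.$$

Thus $|a_k|\le(1-\beta)|d_k|+C\beta(\lambda+|b_k|)$. Lemma E.1(1) and (26) give

$$v\preceq_2\lambda+\rho Q+\rho V.$$

Starting from $V=1$, finitely many repetitions give $v\preceq_2\lambda+\rho Q$. Substituting into (26), and using $\rho\lambda\le\lambda^{3/2}=\alpha$, finishes the proof. ∎

*Proof of Theorem 7.1.* Suppose $q(Y)\preceq_2Q$. In each case, the slow update has the form (7) with

$$|\omega_k|\le\lambda,\qquad \xi\preceq_21,\qquad b\preceq_2\lambda^{3/2}+\rho Q.\tag{27}$$

- For the uncorrected method on $\mathcal L$, take $\omega=0$. Then $|b_k|\le C|e_k|$, and (27) follows from Lemma E.2 because $\sqrt\alpha=\lambda^{3/2}$.
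- For the corrected method, take $\omega=0$. By (5), $|b_k|\le C|e_k|^2+C|P_k-P_*(Y_k)||e_k|$. Since $q(Y)\preceq_4\sqrt Q$, Lemma E.2 gives $b\preceq_2\alpha+\rho^2Q$, where $\alpha=\lambda^{3/2}$.
- For the uncorrected method on $\mathcal S^\circ$, use Lemma E.3.

For $k\ge\vartheta N$, apply Theorem 6.1 on $[\lfloor k/2\rfloor,k]$, with $w=0$ in the first two cases and $w=\lambda$ in the third. The exponential term is negligible because $N\beta\lambda\ge N^{2\varepsilon}$. We obtain

$$
q(Y)\preceq_2\lambda+\frac{(\rho+\lambda)Q}{\sqrt\lambda}\le\lambda+2N^{-\varepsilon}Q.
$$

The hypothesis holds with $Q=1$ by compactness. After $\lceil1/\varepsilon\rceil$ repetitions, $q(Y)\preceq_2\lambda$. Since $|p|\le|q|+C\lambda$,

$$\mathbb E|p(Y_N)|^2\le C_\varepsilon N^\varepsilon\lambda^2=C_\varepsilon N^{-r+3\varepsilon}.\qquad∎$$
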